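# Incentive-Compatible Bandits in Matching Markets with Arbitrary Substitutable Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Players in a matching market often have to learn their preferences from rewards that only they observe, so a learning algorithm must give them a reason to report honestly. Existing incentive guarantees rest on the strategy-proofness of deferred acceptance, which fails when arms have general substitutable preferences. We study what can be guaranteed in such markets. We first show that every algorithm either suffers linear regret, even against the player-pessimal stable matching, or lets some player gain linearly by misreporting. Our main result is that truthfulness nevertheless costs only a polylogarithmic factor. For every substitutable market with $N$ players, we construct a randomized mechanism without money that is exactly truthful in expectation and gives **every** player an $\Omega(1/\log^5N)$ fraction of its player-optimal stable reward. To our knowledge, no truthful guarantee better than the trivial $1/N$ was known for this class. The mechanism yields a bandit algorithm whose regret against this fraction and whose gain from any unilateral misreporting are both $\tilde O(\sqrt{\max\{N,K\}T})$, for $K$ arms and horizon $T$. Neither bound depends on a preference gap. For gap-free bounds, the fraction is optimal up to the exponent of the logarithm.

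## 1 Introduction

Many two-sided markets, such as labor markets and college admissions, match several participants on one side to a single participant on the other (Gale and Shapley 1962; Roth and Sotomayor 1992). An employer then has preferences over teams. The standard assumption on these preferences is *substitutability*: a worker who is hired from a pool of applicants is still hired when other applicants withdraw. It guarantees that a stable matching exists (Kelso and Crawford 1982; Roth and Sotomayor 1992).

On online platforms, workers find out how much they like an employer by working for it. Liu, Mania, and Jordan (2020) model this as a bandit problem in which workers are players and employers are arms. Each player compares its cumulative reward with that of its best stable arm (player-optimal regret) or its worst one (player-pessimal regret). Since rewards are private, these guarantees are credible only if no player profits from lying about them.

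Kong and Li (2024) bring both substitutability and incentives into this problem, but in separate algorithms. Their AETDA algorithm has an incentive guarantee and requires responsive arms, which fill a quota according to a ranking of individuals. Their ODA algorithm handles all substitutable arms, has no incentive guarantee, and bounds only the pessimal regret. The separation has a structural cause. Deferred acceptance (DA) is strategy-proof when the arms also satisfy the *law of aggregate demand*, and without this law there may be no stable strategy-proof mechanism (Hatfield and Milgrom 2005).

That classical result does not settle the learning problem. An algorithm may randomize and may use unstable matchings, provided each player earns enough. We therefore ask how much of its stable reward each player can be guaranteed by an incentive-compatible algorithm when the arms are only substitutable.

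- **The full reward cannot be guaranteed.** In a market with four players, every algorithm has pessimal regret or gain from misreporting above $T/100$ (Theorem 1). Thus no modification of ODA is incentive compatible and keeps sublinear regret.
- **A polylogarithmic fraction can.** Our sampled offers mechanism is exactly truthful in expectation and gives each player an $\Omega(1/\log^5N)$ fraction of its *optimal* stable reward (Theorem 2). The fraction does not depend on the number of arms, on the rewards, or on how badly the law of aggregate demand fails.
- **This fraction can be learned without knowing any gap.** The online version has $\tilde O(\sqrt{\max\{N,K\}T})$ regret and gain from misreporting on every instance (Theorems 3 and 4). By a construction of Lin et al. (2024), no gap-free algorithm attains a fraction above $O(1/\log N)$.

Table 1 compares these results with earlier ones.

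| Work | Regret | Benchmark | Arms | Incentive property |
|---|---|---|---|---|
| Kong and Li (2023) | $O(K\log T/\Delta^2)$ | optimal | one-to-one | none |
| Kong and Li (2024), AETDA | $O(N\min\{N,K\}C\log T/\Delta^2)$ | optimal | responsive | final arm |
| Kong and Li (2024), ODA | $O(NK\log T/\Delta^2)$ | pessimal | substitutable | none |
| Lin et al. (2024) # | $\tilde O(K^{1/3}T^{2/3})$ | $\Omega(1/\log N)\times$ optimal | one-to-one | truthful offline oracle |
| **Theorem 1** | $\Omega(T)$ | pessimal | substitutable | cumulative reward |
| **Theorems 3 and 4** # | $\tilde O(\sqrt{\max\{N,K\}T})$ | $\Omega(1/\log^5N)\times$ optimal | substitutable | cumulative reward |

*Table 1: $\Delta$ is a preference gap whose definition varies between results, $C$ is the total capacity, and # marks centralized algorithms.*

## 2 Related Work

Liu, Mania, and Jordan (2020) introduce stable regret and raise the question of strategic players. Liu et al. (2021) give a decentralized algorithm that is incentive compatible when arms share their preferences, but not in general. Zhang, Wang, and Fang (2022) and Kong and Li (2023) obtain logarithmic player-optimal regret in one-to-one markets. Many-to-one markets are treated by Wang et al. (2022) and Kong and Li (2024).

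The closest work on our benchmark is Lin et al. (2024). For one-to-one markets with ties, they show that the best fraction of the optimal stable reward that all players can receive simultaneously is $\Theta(1/\log N)$, and they introduce regret against such a fraction. Their offline mechanism runs DA on logarithmically many copies of each arm and inherits truthfulness from DA. Our epochs play the role of their copies, but our mechanism needs a different source of truthfulness.

In market design, Hatfield and Milgrom (2005) and Hatfield, Kominers, and Westkamp (2021) delimit when stable strategy-proof mechanisms exist, and Alva and Manjunath (2019) study strategy-proof Pareto improvements. Theorem 1 is in this tradition, but applies to randomized, cardinal rules that need only match the worst stable payoffs. Kannan et al. (2015) obtain approximate truthfulness through differential privacy, for responsive arms with large capacities.

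We borrow three general ideas. Computing offers from a random sample of the other agents comes from random sampling auctions (Goldberg et al. 2006). Discarding resources to obtain truthfulness with a guarantee for each agent appears in Cole, Gkatzelis, and Goel (2013). The proof of Lemma 1 uses random sampling in the manner of Clarkson and Shor (1989).

## 3 Setting

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, which we often identify with their indices. Player $i$ has an unknown mean reward $\mu_{i,j}\in(0,1]$ at arm $j$, and $\mu_{i,\emptyset}=0$ when unmatched. Ties are allowed. Arm $j$ strictly ranks all subsets of players, and $\mathrm{Ch}_j(P)$ is its best subset of $P$.

**Definition 1 (Substitutability).** Arm $j$ is substitutable if
$$i\in Q\subseteq P\ \text{ and }\ i\in \mathrm{Ch}_j(P)\quad\Longrightarrow\quad i\in \mathrm{Ch}_j(Q).\tag{1}$$

All arms are assumed substitutable. We do not assume the law of aggregate demand, which would require $|\mathrm{Ch}_j(Q)|\le|\mathrm{Ch}_j(P)|$ for $Q\subseteq P$.

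A set $S$ is *acceptable* to $j$ if $\mathrm{Ch}_j(S)=S$. By (1), subsets of acceptable sets are acceptable. The pair $(i,j)$ is *eligible* if $\{i\}$ is acceptable to $j$. Let $\mathcal P_j\subseteq[0,1]^N$ be the convex hull of the indicator vectors of acceptable sets. It is down-closed: if $0\le x'\le x$ and $x\in\mathcal P_j$, then $x'\in\mathcal P_j$.

A matching $m:[N]\to[K]\cup\{\emptyset\}$ is *feasible* if each $m^{-1}(j)$ is acceptable to $j$. It is *stable* if, in addition, no pair $(i,j)$ has both $\mu_{i,j}>\mu_{i,m(i)}$ and $i\in\mathrm{Ch}_j(m^{-1}(j)\cup\{i\})$. Let $\overline\mu_i$ and $\underline\mu_i$ be the largest and smallest values of $\mu_{i,m(i)}$ over stable matchings.

A platform knows the choice functions but does not see rewards. In each round $t$, it exchanges messages with the players and then selects a feasible matching. A player $i$ matched to $j$ privately observes an independent 1-subgaussian reward $X_i(t)$ with mean $\mu_{i,j}$. An unmatched player receives $0$. An *algorithm* specifies the platform's rule and a prescribed reporting strategy for each player.

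The pessimal regret and the $\alpha$-approximate player-optimal regret are
$$\underline R_i(T)=T\underline\mu_i-\mathbb E\sum_{t=1}^TX_i(t),\qquad \overline R^{\,\alpha}_i(T)=\alpha T\overline\mu_i-\mathbb E\sum_{t=1}^TX_i(t).$$

**Definition 2 (Incentive compatibility).** The *gain* $G_i(T)$ is the supremum of the increase in $\mathbb E\sum_{t\le T}X_i(t)$ that player $i$ can obtain by changing its reporting strategy while the others follow theirs. The deviation may depend on $\mu$ and on the whole past. An algorithm is incentive compatible if $G_i(T)=o(T)$ for every player and instance.

This definition concerns cumulative reward, whereas the guarantee for AETDA concerns the arm to which a player is finally matched.

## 4 Limits of Learning under Substitutability

We first show that incentive compatibility rules out sublinear stable regret.

**Theorem 1.** *There are four substitutable arms and four tie-free mean matrices for four players with the following property. Under unit-variance Gaussian rewards, for every algorithm and every $T$, one of these instances has a player with $\underline R_i(T)>T/100$ or $G_i(T)>T/100$.*

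The theorem covers decentralized algorithms too. A platform can simply relay proposals and outcomes, and the only deviation in the proof is to run the prescribed strategy on simulated rewards.

The benchmark must therefore be scaled down. A second limit applies to any bound that is uniform over gaps, even with honest players. It follows from the construction of Lin et al. (2024, Theorem 2).

**Proposition 1.** *For each $h\ge1$ there is a one-to-one market with $N=(h+2)2^{h-1}$ players such that, for every algorithm, $T$ and $\alpha$,*
$$\sup_{\mu\text{ without ties}}\ \max_i\overline R_i^{\,\alpha}(T)\ge\Big(\alpha-\frac2{h+2}\Big)T.$$

Throughout the rest of the paper, let $n=\lceil\log_2(4N)\rceil\ge2$. With known means and no incentive constraints, the logarithmic bound of Lin et al. extends to all substitutable markets.

**Proposition 2.** *In every substitutable market, some lottery over feasible matchings gives each player $i$ expected reward at least $3\overline\mu_i/(16n)$.*

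The three proofs are in Appendix A. The lottery in Proposition 2 is built from stable matchings, which a player can manipulate. The next section gives a mechanism that never computes one.

## 5 Sampled Offers (SO) Mechanism

In this section each player reports a vector $v_i\in(0,\infty)^K$, and the mechanism returns a lottery over feasible matchings.

A mechanism is truthful if each player chooses from offers that its own report cannot influence. We arrange this by consulting only a random sample of players at each step, and serving those who are never consulted. This plan faces two obstacles. There can be only a few steps, although DA has long chains of rejections. Moreover, without the law of aggregate demand, one applicant can displace a large team. The following lemma handles both. Write $b(W)=\sum_{i\in W}b_i$.

**Lemma 1 (Offer rule).** *Let $D$ be a set of players eligible for arm $j$, and let $b\in[1/N,2]^D$. There is $h\in\mathcal P_j$, supported on $D$, such that*
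$$\sum_{i\in S}\frac{b_i}{h_i+1/N}\le 17n\cdot b(W)\tag{2}$$
*for all $S\subseteq W\subseteq D$ with $S\subseteq\mathrm{Ch}_j\big((D\setminus W)\cup S\big)$.*

Here $b$ represents the arm's previous offers and $h+1/N$ its new ones. The set $S$ is a team that the arm would accept if the players in $W\setminus S$ left. Inequality (2) says that offers to most of $S$ grow by a large factor, unless the previous offers to $W$ were already large compared with $|S|/n$. A single vector $h$ achieves this for all teams at once, so the arm need not know which team is its stable one.

Fix one such vector $H_j(D,b)$, depending only on $j$, $D$ and the coordinates of $b$ in $D$. Set
$$\gamma=\frac n{n+1},\qquad c=\frac1{68n},\qquad \rho=\frac1{2n^2}.$$

The mechanism runs $n$ epochs. As in arm-proposing DA, on which ODA is based, arms make offers and players keep the best ones. Our offers are divisible and are never withdrawn. An offer from arm $j$ to player $i$ in epoch $s$ has a *size*, and has *rate* $\gamma^sv_{i,j}$. A player may finally take a total size of at most $c$. Accordingly, an eligible pair $(i,j)$ is *active* at a step of epoch $s$ if the offers that $i$ received before that step with rate at least $\gamma^sv_{i,j}$ have total size less than $c$.

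**Algorithm 1: sampled offers (SO)**

1. For each epoch $s=1,\dots,n$:
   - At step $0$, for every eligible $(i,j)$, arm $j$ makes $i$ an offer of size $x^{s,0}_{i,j}=1/N$.
   - At each step $k=1,\dots,n$, draw a fresh sample $I$ containing each player independently with probability $\rho$. Let $D_j=\{i\in I:(i,j)\text{ is active}\}$. For every eligible $(i,j)$, active or not, arm $j$ makes $i$ an offer of size
   $$x^{s,k}_{i,j}=\frac1N+H_j\big(D_j\cup\{i\},\,x^{s,k-1}_{\cdot,j}\big)_i .$$
2. Each player who was never sampled goes through its offers in decreasing order of rate, with ties broken in favor of earlier offers. It takes them, the last one possibly in part, until it has total size $c$ or runs out. Sampled players take nothing.
3. Let $Y_{i,j}=\sum_{s}\gamma^s\cdot(\text{size that } i \text{ takes from the epoch-}s\text{ offers of } j)$.
4. Output a lottery over feasible matchings that matches $i$ to $j$ with probability $q_{i,j}(v)=\mathbb E[Y_{i,j}]/(6n^4)$, where the expectation is over the samples.

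All sizes lie in $[1/N,2]$, so the calls to $H_j$ are well defined. A realization of $Y$ may overload an arm. We prove that its scaled expectation can be implemented exactly.

### 5.1 Theoretical Analysis

The guarantee holds against a class of matchings that contains all stable ones. It is a multiplicative relaxation of envy-freeness (Wu and Roth 2018), and its slack will later absorb estimation errors.

**Definition 3.** Given reports $v$, with $v_{i,\emptyset}=0$, a feasible matching $m$ is *$\gamma$-envy-free* if $S_j\subseteq\mathrm{Ch}_j(S_j\cup V_j)$ for every arm $j$, where
$$S_j=m^{-1}(j),\qquad V_j=\{i:(i,j)\text{ is eligible and }\gamma v_{i,j}>v_{i,m(i)}\}.$$

**Theorem 2.** *Let $\alpha_0=1/(5000n^5)$. In every substitutable market, the lottery in Algorithm 1 exists and has the following properties for all reports $v$ and all players $i$.*

1. *(Truthfulness) $\langle v_i,q_i(v)\rangle\ge\langle v_i,q_i(v_i',v_{-i})\rangle$ for every report $v_i'$.*
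2. *(Individual guarantee) $\langle v_i,q_i(v)\rangle\ge\alpha_0v_{i,m(i)}$ for every $\gamma$-envy-free matching $m$.*

*In particular, when $v=\mu$, every player receives expected reward at least $\alpha_0\overline\mu_i$.*

The proof is in Appendix B. Its main step shows that the expected number of players whose offers fall short of their stable arm halves in each epoch. Only players who fell short in the previous epoch can stand in the way of a stable team, and each of them ties up offers of total size at most $c$. By Lemma 1, the offers from stable arms to the players who still fall short must then grow geometrically on average. Offers start at $1/N$ and never exceed $2$, so few players can keep falling short for $n$ steps.

**Remark 1.** Parts 1 and 2 use only property (1), and not the existence of a ranking behind $\mathrm{Ch}_j$. They therefore also cover the general upper-bound constraints of Kamada and Kojima (2024), such as budget constraints. There, an arm has a priority order and a family of feasible sets that is closed under taking subsets. Let $\mathrm{Ch}_j(P)$ be the longest feasible prefix of $P$ in priority order. This satisfies (1), and every feasible matching without justified envy satisfies Definition 3.

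## 6 Online SO Algorithm for Unknown Preferences

Learning creates a new channel for manipulation, since a player might change what the others observe and hence what they report. We close it by exploring on a fixed schedule and estimating only from exploration rounds. Players also add a common bonus to their estimates, which turns additive errors into the multiplicative errors that Definition 3 tolerates. Let $M=\max\{N,K\}$.

**Algorithm 2: online sampled offers**

For each block $\tau=1,2,\dots$ of $2M$ rounds:

1. In round $r=1,\dots,M$ of the block, let $j\in[M]$ satisfy $j\equiv i+r\pmod M$. Match $i$ to $j$ if $j\le K$ and $(i,j)$ is eligible.
2. For each eligible $(i,j)$, player $i$ computes the average $\hat\mu_{i,j}$ of its $\tau$ exploration rewards, clipped to $[0,1]$. It reports
$$v_{i,j}=\hat\mu_{i,j}+(2n+1)\eta_\tau,\qquad \eta_\tau=\sqrt{2\log(2NK\tau^2)/\tau}.$$
3. In each of the remaining $M$ rounds, draw an independent matching from the lottery of Algorithm 1 on $v$.

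In line 1 each arm receives at most one player, so the matching is feasible. Algorithm 1 never uses the entries of ineligible pairs. A missing or invalid report is replaced by the all-ones vector. The algorithm needs neither a gap nor the horizon.

### 6.1 Theoretical Analysis

Let $\Lambda=\log(2NKT^2)$ and $\alpha=\alpha_0/4=\Omega(1/\log^5N)$.

**Theorem 3.** *In every substitutable market, when all players follow Algorithm 2, each player satisfies*
$$\overline R_i^{\,\alpha}(T)\le3M+\min\Big\{\sqrt{MT\Lambda},\ \frac{M\Lambda}{\overline\mu_i}\Big\}.$$

**Theorem 4 (Incentive compatibility).** *In every substitutable market, Algorithm 2 satisfies $G_i(T)\le2M+\sqrt{MT\Lambda}$ for each player.*

The proofs are in Appendix C. The regret is logarithmic in $T$ on every fixed instance, and its coefficient depends on the means only through the player's own stable reward. By Proposition 1, the gap-free bound in Theorem 3 cannot hold for $\alpha$ of larger order than $1/\log N$.

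## 7 Conclusion

With substitutable arms, incentive compatibility is inconsistent with sublinear stable regret, even for the pessimal benchmark. It is consistent with giving every player a polylogarithmic fraction of its optimal stable reward. Among algorithms with gap-free guarantees, the best fraction lies between $\Omega(1/\log^5N)$ and $O(1/\log N)$.

We have not determined the exponent, or whether a constant fraction is attainable when preferences are strict and the regret may depend on the gap. Our result is also about what is possible in principle. The mechanism needs a platform that controls access to the arms, leaves much capacity unused, has large constants, and may take exponential time.

## Appendix A: Proofs for Section 4

### A.1 Proof of Theorem 1

The arms rank subsets as follows, with all unlisted sets below $\emptyset$.

- $a_1$: $\{p_2,p_3\},\{p_2\},\{p_3\},\{p_1\},\emptyset$.
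- $a_2$: $\{p_1\},\{p_2,p_4\},\{p_2\},\{p_4\},\emptyset$.
- $a_3$: $\{p_4\},\{p_2\},\{p_3\},\emptyset$.
- $a_4$: $\{p_1\},\emptyset$.

Each arm divides its eligible players into ordered groups and takes all applicants from the first group that has any. Hence (1) holds. Let $d=1/100$ and define the following rows of means. Dashes mark ineligible pairs, which receive fixed distinct values in $(0,d)$.

| | $a_1$ | $a_2$ | $a_3$ | $a_4$ |
|---|---|---|---|---|
| $\mu_1$ | $1$ | $1/2$ | – | $d$ |
| $\mu_1'$ | $1$ | $d$ | – | $2d$ |
| $\mu_2$ | $1-d$ | $1$ | $d$ | – |
| $\mu_2'$ | $d$ | $1/2$ | $1$ | – |
| $\mu_3$ | $1-d$ | – | $1$ | – |
| $\mu_4$ | – | $1$ | $1-d$ | – |

Instances I, II, III and IV give the first two players the rows $(\mu_1',\mu_2)$, $(\mu_1,\mu_2)$, $(\mu_1',\mu_2')$ and $(\mu_1,\mu_2')$, respectively.

Arm $a_1$ always accepts $p_2$ and $p_3$, arms $a_2$ and $a_4$ always accept $p_1$, and $a_3$ always accepts $p_4$. A player's pessimal stable reward is at least its mean at an arm that always accepts it.

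In I and III, a stable matching gives $p_1$ at least $2d$, so $p_1$ is not at $a_2$. Hence $p_4$ is at $a_2$. In I, stability then places $p_2$ at $a_2$, $p_3$ at $a_3$, and $p_1$ at $a_1$, so $\underline\mu_1=1$. In III it places $p_2$ at $a_3$, so $\underline\mu_2=1$.

Suppose all regrets and gains are at most $dT$ on all four instances. In a given instance, let $q_{i,j}$ be the expected fraction of rounds in which $i$ is matched to $j$, and let $u_i$ be the expected reward of $i$ per round. Then $u_i\ge\underline\mu_i-d$. If two instances differ only in row $i$, then $i$ can *imitate* one in the other by running its prescribed strategy on simulated Gaussian rewards. This reproduces the law of all the matchings.

*Instance I.* From $1-d\le u_1\le q_{1,1}+2d$ we get $q_{1,1}\ge1-3d$.

*Instance II.* Player $p_1$ can imitate I, so $1-4d\le u_1\le(1+q_{1,1})/2$. Thus $q_{1,1}\ge1-8d$ and $q_{2,1}\le8d$. From $1-2d\le u_2\le 8d+q_{2,2}+d$ we get $q_{2,2}\ge1-11d$.

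*Instance III.* From $1-d\le u_2\le(1+q_{2,3})/2$ we get $q_{2,3}\ge1-2d$, so $q_{3,3}\le2d$. From $1-2d\le u_3\le q_{3,1}+2d$ we get $q_{3,1}\ge1-4d$. Hence $q_{1,1}\le4d$ and $u_1\le6d$.

*Instance IV.* Player $p_1$ can imitate IV in III, so here $q_{1,1}\le7d$. From $1/2-d\le u_1\le7d+q_{1,2}/2+d$ we get $q_{1,2}\ge1-18d$. Hence $q_{2,2}\le 18d$ and $q_{4,2}\le18d$. From $1-2d\le u_4\le18d+q_{4,3}$ we get $q_{4,3}\ge1-20d$, so $q_{2,3}\le20d$. Therefore $u_2\le d+9d+20d=0.3$.

By imitating II in IV, player $p_2$ earns at least $(1-11d)/2=0.445$ per round. Its gain exceeds $dT$, a contradiction. ∎

### A.2 Proof of Proposition 1

We recall the recursive construction in our notation. Market $0$ has one player and one arm, which are eligible for each other. Market $h$ consists of two disjoint copies of market $h-1$ and $2^{h-1}$ new players. The $r$-th new player is eligible only for the $r$-th arm of each copy, and both arms rank it first. There are $2^h$ arms and $(h+2)2^{h-1}$ players.

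Set all means to $1$. Putting all new players in one copy and using a stable matching of the other copy gives a stable matching. By induction, every player is matched in some stable matching. Under any algorithm with unit-variance Gaussian rewards, some player $i$ is matched in at most $2^hT/N=2T/(h+2)$ rounds in expectation.

Fix a stable matching $m$ that matches $i$. Perturb the means within $[1-\epsilon,1]$ to remove ties, keeping mean $1$ on the pairs of $m$. Then $m$ remains stable, so $\overline\mu_i=1$. As $\epsilon\to0$, the law of the first $T$ rounds converges in total variation to the unperturbed law. The bound follows. ∎

### A.3 Proof of Proposition 2

For each player $k$, fix a stable matching $m^k$ that gives it $\overline\mu_k$. Choose $\theta$ uniformly from $\{2^{-1},\dots,2^{-n}\}$, and keep each index $k$ independently with probability $\theta$. Assign $i$ to $m^k(i)$ if $k$ is the unique maximizer of $\mu_{i,m^k(i)}$ among kept indices. Otherwise leave $i$ unmatched.

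Let $Q$ be the set assigned to arm $j$, and let $i\in Q$ be assigned through $k$. In $m^k$, every member of $Q$ is either at $j$ or at a strictly worse option. Lemma 2 below and (1) give $i\in\mathrm{Ch}_j(Q)$. So the matching is feasible.

Suppose $z$ of the $N$ matchings give player $i$ the reward $\overline\mu_i$, so that $1\le z\le N$. With probability $1/n$ we have $z\theta\in(1/4,1/2]$. In that case exactly one of them is kept with probability at least $z\theta(1-z\theta)\ge3/16$, and then $i$ receives $\overline\mu_i$. ∎

**Lemma 2.** *Let $m$ be stable, let $S=m^{-1}(j)$, and let $V\subseteq\{i:\mu_{i,j}>\mu_{i,m(i)}\}$. Then $\mathrm{Ch}_j(S\cup V)=S$.*

*Proof.* If some $i\in V$ were chosen from $S\cup V$, then by (1) it would be chosen from $S\cup\{i\}$, contradicting stability. So the best subset of $S\cup V$ lies in $S$, and it equals $\mathrm{Ch}_j(S)=S$. ∎

## Appendix B: Analysis of the SO Mechanism

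### B.1 Proof of Theorem 2

The lottery exists by Lemma 4.

*Truthfulness.* Fix all the samples, whose law does not depend on the reports. If $i$ is ever sampled, then $Y_i=0$ whatever it reports. Suppose it is never sampled. Then $i$ belongs to no set $D_j$. These sets are determined by the other players' reports and earlier offers, and they determine the new offers together with the previous sizes. By induction over steps, no offer size depends on $v_i$, including the sizes offered to $i$.

The quantity $\langle v_i,Y_i\rangle$ is the sum, over offers, of the size taken times the true rate. Among all ways to take total size at most $c$ from fixed offers, decreasing order of true rate maximizes this sum. A false report only selects another such way. Taking expectations proves part 1.

*Individual guarantee.* Fix a $\gamma$-envy-free matching $m$. There is nothing to prove for players unmatched in $m$. Let $U_0$ be the set of matched players. For $s\ge1$, let $U_s$ be the set of $i\in U_0$ whose offers received by the end of epoch $s$ with rate at least $\gamma^sv_{i,m(i)}$ have total size less than $c$. By Lemma 5,
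$$\mathbb P(i\in U_n)\le\mathbb E|U_n|\le N2^{-n}\le1/4.$$
Player $i$ is sampled at some step with probability at most $n^2\rho=1/2$. So with probability at least $1/4$ it is never sampled and is not in $U_n$. It then takes total size $c$ at rates at least $\gamma^nv_{i,m(i)}\ge v_{i,m(i)}/e$. Therefore
$$\langle v_i,q_i(v)\rangle\ge\frac{c\,v_{i,m(i)}}{4e\cdot6n^4}=\frac{v_{i,m(i)}}{1632e\,n^5}\ge\alpha_0v_{i,m(i)}.$$
When $v=\mu$, every stable matching is $\gamma$-envy-free by Lemma 2. This gives the last assertion. ∎

The next lemma transfers statements about the sample to all players. At step $k\ge1$ of epoch $s$, let $\mathcal F$ denote the history before the sample is drawn, and put $h_{i,j}=H_j(D_j,x^{s,k-1}_{\cdot,j})_i$. The active pairs and all earlier offers are determined by $\mathcal F$.

**Lemma 3.** *If $i\in D_j$, then $x^{s,k}_{i,j}=h_{i,j}+1/N$. For every active pair $(i,j)$ and every function $g$,*
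$$\mathbb E\big[\mathbf 1\{i\in D_j\}\,g(x^{s,k}_{i,j})\mid\mathcal F\big]=\rho\,\mathbb E\big[g(x^{s,k}_{i,j})\mid\mathcal F\big].$$

*Proof.* The first claim holds because $D_j\cup\{i\}=D_j$. For an active pair, $i\in D_j$ exactly when $i\in I$. Given $\mathcal F$, the size $x^{s,k}_{i,j}$ is a function of $I\setminus\{i\}$, which is independent of that event. ∎

**Lemma 4.** *There is a lottery over feasible matchings with marginals $q(v)$. Moreover, $\sum_jq_{i,j}(v)\le13\alpha_0$ for every $i$.*

*Proof.* Since $\sum_jY_{i,j}\le c$, each row of $q$ sums to at most $1/(408n^5)\le13\alpha_0$.

An offer made to an inactive pair is never taken, because earlier offers of at least the same rate already have total size at least $c$. So for eligible $(i,j)$,
$$Y_{i,j}\le\frac{n+n^2}N+\sum_{s=1}^n\sum_{k=1}^n\mathbf 1\{(i,j)\text{ active at }(s,k)\}\Big(x^{s,k}_{i,j}-\frac1N\Big).$$
Apply Lemma 3 with $g(x)=x-1/N$. Since $h_{i,j}=0$ for $i\notin D_j$, the conditional expectation of each summand is $\rho^{-1}\mathbb E[h_{i,j}\mid\mathcal F]$. As a vector indexed by $i$, this lies in $\rho^{-1}\mathcal P_j$. The vector equal to $1/N$ on eligible players and $0$ elsewhere lies in $\mathcal P_j$. By convexity and down-closedness,
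$$\mathbb E[Y_{\cdot,j}]\in(n+n^2+2n^4)\mathcal P_j\subseteq3n^4\mathcal P_j.$$

Thus $w=2q$ has columns $w_{\cdot,j}\in\mathcal P_j$ and row sums at most $1/2$. Let each arm independently draw an acceptable set with marginals $w_{\cdot,j}$. Drop every player drawn by more than one arm. Keep a player $i$ drawn only by $j$ with probability
$$\frac1{2\prod_{j'\ne j}(1-w_{i,j'})}\le1.$$
The result is a feasible matching, and it contains $(i,j)$ with probability exactly $w_{i,j}/2=q_{i,j}$. ∎

**Lemma 5.** *For $s=1,\dots,n$, we have $\mathbb E|U_s|\le\frac12\mathbb E|U_{s-1}|$.*

*Proof.* Let $S_j$ and $V_j$ be as in Definition 3. Three facts hold at every step $k\ge1$ of epoch $s$.

(a) *If $i\in U_s$, then $(i,m(i))$ is active.* This holds because offers only accumulate.

(b) *If $(i,j)$ is active and $i\notin V_j$, then $i\in U_{s-1}$.* We have $0<\gamma v_{i,j}\le v_{i,m(i)}$, so $i\in U_0$. Also $\gamma^sv_{i,j}\le\gamma^{s-1}v_{i,m(i)}$. Since the pair is active, the offers received so far with rate at least $\gamma^{s-1}v_{i,m(i)}$ have total size less than $c$. The same was then true at the end of epoch $s-1$.

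(c) *For every $i$, $\sum_{j:(i,j)\text{ active}}x^{s,k-1}_{i,j}\le c$.* If the sum is nonempty, take the active pair $(i,j)$ with the smallest $v_{i,j}$. All offers in the sum have already been received and have rate at least $\gamma^sv_{i,j}$. The bound follows because $(i,j)$ is active.

For each arm $j$, put $S=D_j\cap S_j$ and $W=D_j\setminus V_j$. Then $S\subseteq W$, because $S_j\cap V_j=\emptyset$. Also $(D_j\setminus W)\cup S\subseteq V_j\cup S_j$, so Definition 3 and (1) give $S\subseteq\mathrm{Ch}_j((D_j\setminus W)\cup S)$. Apply Lemma 1 and the first claim of Lemma 3, sum over arms, and use (b) and (c):
$$\sum_j\sum_{i\in D_j\cap S_j}\frac{x^{s,k-1}_{i,j}}{x^{s,k}_{i,j}}\le17n\sum_j\sum_{i\in D_j\setminus V_j}x^{s,k-1}_{i,j}\le17nc\,|I\cap U_{s-1}|=\frac{|I\cap U_{s-1}|}4.$$

For $i\in U_0$, write $r_i^k=x^{s,k-1}_{i,m(i)}/x^{s,k}_{i,m(i)}$. Take expectations given $\mathcal F$, use Lemma 3 with $g(x)=1/x$ on the left, and cancel $\rho$ from both sides. This yields
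$$\mathbb E\Big[\sum_{i\in U_0:\,(i,m(i))\text{ active}}r_i^k\ \Big|\ \mathcal F\Big]\le\frac{|U_{s-1}|}4.$$
By (a), on every outcome this sum includes all of $U_s$. Taking expectations and summing over $k$ gives
$$\mathbb E\sum_{i\in U_s}\sum_{k=1}^nr_i^k\le\frac n4\,\mathbb E|U_{s-1}|.\tag{3}$$

For each $i$ the ratios telescope:
$$\prod_{k=1}^nr_i^k=\frac{x^{s,0}_{i,m(i)}}{x^{s,n}_{i,m(i)}}\ge\frac1{2N}\ge2^{-n}.$$
The AM–GM inequality gives $\sum_kr_i^k\ge n/2$. Substituting this in (3) proves the lemma. ∎

### B.2 Proof of Lemma 1

If $D=\emptyset$, take $h=0$. Otherwise, let $\mathcal T$ be the set of pairs $(S,W)$ in the statement with $S\ne\emptyset$. It contains $(\{i\},D)$ for each $i\in D$. Consider weights $y_{S,W}\ge0$ on $\mathcal T$ with $\sum_{\mathcal T}y_{S,W}\,b(W)=1$, and put
$$y_i=\sum_{(S,W):\,i\in S}y_{S,W},\qquad z_i=\sum_{(S,W):\,i\in W}y_{S,W},\qquad f(h,y)=\sum_{i\in D}\frac{b_iy_i}{h_i+1/N}.$$
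The lemma asks for one $h$ with $f(h,y)\le17n$ for all such $y$. The function $f$ is continuous, convex in $h$ and linear in $y$, and both variables range over compact convex sets. By Lemma 7, it suffices to find such an $h$ for each fixed $y$. Note that $\sum_ib_iz_i=1$, so $z_i\le N$.

Fix $\lambda>0$. Independently for each pair in $\mathcal T$, draw a Poisson number of copies with mean $\lambda y_{S,W}$. Let $Q_\lambda$ be the set of players $i$ such that exactly one drawn copy has $i\in W$, and that copy also has $i\in S$. Then
$$\mathbb P(i\in Q_\lambda)=\lambda y_ie^{-\lambda y_i}\cdot e^{-\lambda(z_i-y_i)}=\lambda y_ie^{-\lambda z_i}.$$

The set $Q_\lambda$ is always acceptable. To see this, let $i\in Q_\lambda$ and let $(S,W)$ be its copy. Any member of $Q_\lambda\cap W$ has this same copy as its unique one, and so lies in $S$. Thus $Q_\lambda\subseteq(D\setminus W)\cup S$. Since $i$ is chosen from the larger set, (1) gives $i\in\mathrm{Ch}_j(Q_\lambda)$.

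Let $\lambda_\ell=2^\ell/N$ for $\ell=0,\dots,2n-1$, and define
$$h_i=\frac1{2n}\sum_{\ell=0}^{2n-1}\mathbb P(i\in Q_{\lambda_\ell}).$$
This vector lies in $\mathcal P_j$ and is supported on $D$. For $i$ with $y_i>0$, take the largest $\ell$ with $\lambda_\ell z_i\le1$, which exists because $z_i\le N$. If $\ell<2n-1$, then $1/\lambda_\ell<2z_i$. If $\ell=2n-1$, then $\lambda_\ell\ge8N\ge b(D)$. In both cases,
$$\frac{y_i}{h_i}\le\frac{2en}{\lambda_\ell}\le2en\Big(2z_i+\frac1{b(D)}\Big).$$
Multiplying by $b_i$ and summing gives $f(h,y)\le6en\le17n$. ∎

## Appendix C: Analysis of the Online SO Algorithm

Let $\mathcal E_\tau$ be the event that $|\hat\mu_{i,j}-\mu_{i,j}|\le\eta_\tau$ for all eligible pairs in block $\tau$. Clipping cannot increase the error, so Lemma 8 and a union bound give $\mathbb P(\mathcal E_\tau)\ge1-\tau^{-2}$. Put $\varepsilon_\tau=39n\alpha_0\eta_\tau$. For every integer $B\le T$,
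$$\sum_{\tau=1}^B\varepsilon_\tau\le117n\alpha_0\sqrt{\Lambda B}\le\sqrt{\Lambda B}.\tag{4}$$

### C.1 Proof of Theorem 3

Let $B=\lfloor T/(2M)\rfloor$. All mean rewards are nonnegative, so Lemma 6 gives
$$\mathbb E\sum_{t=1}^TX_i(t)\ge M\sum_{\tau=1}^B\big(\alpha_0\overline\mu_i-\varepsilon_\tau-\tau^{-2}\big).$$
Since $T\le2M(B+1)$, we have $\alpha T\overline\mu_i\le MB\alpha_0\overline\mu_i/2+M$. With (4), this gives
$$\overline R_i^{\,\alpha}(T)\le3M+M\alpha_0\Big(117n\sqrt{\Lambda B}-\frac{B\overline\mu_i}2\Big).$$
Dropping the negative term bounds the right side by $3M+\sqrt{MT\Lambda}$. If $\overline\mu_i>0$, maximizing over $B\ge0$ instead bounds it by
$$3M+\frac{M\alpha_0(117n)^2\Lambda}{2\overline\mu_i}\le3M+\frac{M\Lambda}{\overline\mu_i}.\qquad∎$$

### C.2 Proof of Theorem 4

The exploration schedule does not depend on any report. We may therefore couple the honest and the deviating runs so that all exploration rewards agree. The other players then send the same reports $v_{-i}$ in every block of both runs.

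In block $\tau$, let $v_i$ be the honest report of $i$ and $v_i'$ its deviating report. Both are fixed before the block's lottery draws. On $\mathcal E_\tau$, Lemma 6 and part 1 of Theorem 2 give
$$\langle\mu_i,q_i(v_i',v_{-i})\rangle\le\langle v_i,q_i(v_i',v_{-i})\rangle\le\langle v_i,q_i(v)\rangle\le\langle\mu_i,q_i(v)\rangle+\varepsilon_\tau.$$
Outside $\mathcal E_\tau$, the difference in mean reward is at most $1$ per round. At most $T/M$ blocks reach line 3 of Algorithm 2 by round $T$. By (4),
$$G_i(T)\le M\sum_{\tau\le T/M}(\varepsilon_\tau+\tau^{-2})\le\sqrt{MT\Lambda}+2M.\qquad∎$$

**Lemma 6.** *On $\mathcal E_\tau$, the honest reports satisfy $v_{i,j}\ge\mu_{i,j}$ on eligible pairs, and*
$$\langle\mu_i,q_i(v)\rangle\ge\langle v_i,q_i(v)\rangle-\varepsilon_\tau\ge\alpha_0\overline\mu_i-\varepsilon_\tau.$$

*Proof.* On eligible pairs,
$$\mu_{i,j}+2n\eta_\tau\le v_{i,j}\le\mu_{i,j}+(2n+2)\eta_\tau.$$
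The first inequality of the lemma follows from $2n+2\le3n$ and the row-sum bound in Lemma 4.

Let $m$ be stable under $\mu$, and let $(i',j)$ be an eligible pair with $\mu_{i',j}\le\mu_{i',m(i')}$. Then $i'$ is matched. Since $\gamma(2n+2)=2n$,
$$\gamma v_{i',j}\le\mu_{i',j}+2n\eta_\tau\le v_{i',m(i')}.$$
So every member of $V_j$ strictly prefers $j$ to its match under $\mu$. By Lemma 2, $m$ is $\gamma$-envy-free for $v$. Choose $m$ with $\mu_{i,m(i)}=\overline\mu_i$. Part 2 of Theorem 2 then gives $\langle v_i,q_i(v)\rangle\ge\alpha_0v_{i,m(i)}\ge\alpha_0\overline\mu_i$. ∎

## Appendix D: Technical Lemmas

**Lemma 7 (Minimax theorem; Sion 1958).** *Let $\mathcal H$ and $\mathcal Y$ be nonempty compact convex subsets of Euclidean spaces. If $f:\mathcal H\times\mathcal Y\to\mathbb R$ is continuous, convex in its first argument and concave in its second, then $\min_h\max_yf(h,y)=\max_y\min_hf(h,y)$.*

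**Lemma 8 (Lattimore and Szepesvári 2020, Corollary 5.5).** *The average of $\tau$ independent 1-subgaussian variables with common mean $\mu$ differs from $\mu$ by more than $\eta$ with probability at most $2\exp(-\tau\eta^2/2)$.*
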